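# Parallel Linear Programming in Fixed Dimension with Nearly Optimal Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $d$ and all sufficiently large $n$, a linear program with $d$ variables and $n$ inequality constraints can be solved in $O(d^2\log^2 d)$ expected time by $n\log^3 d/d$ processors of a probabilistic CRCW PRAM with unit-cost real arithmetic. The answer is always correct. The work, $O(dn\log^5 d)$, is within a polylogarithmic factor in $d$ of the size of the input. On one processor the expected time is $O(dn\log^5 d)+2^{d^{O(1)}}$, which improves the leading term $d^2n$ of Clarkson's bound. As one ingredient, we show that any $d\times d$ matrix can be applied to a batch of $2^{O(\log^3 d)}$ vectors with $O(d\log^4 d)$ operations per vector.

## 1. Introduction

Megiddo [20] proved that a linear program with $n$ constraints in a fixed number $d$ of variables can be solved in time proportional to $n$. The cost per constraint was doubly exponential in $d$. It was reduced to about $3^{d^2}$ by Clarkson [5] and Dyer [11], and then, by randomization, to $O(d^2)$ by Clarkson [6]. A recent deterministic strongly polynomial bound, $O(d^2n+d^{50})$ in our notation [22], has the same leading term. Alon and Megiddo [1] turned Clarkson's method into a parallel algorithm that almost surely takes $O(d^2\log^2 d)$ time and $O(d^3n)$ work. They also brought the work down to $O(d^2n)$, at the price of a factor $d$ in the time.

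The input, however, consists of only about $dn$ numbers. Can one keep the running time of [1] while doing little more work than it takes to read them? Interior point methods approach this cost on tall programs [4], but their bounds contain factors that grow with $n$ and with the required accuracy. We show that an exact solution can be found in $O(d^2\log^2 d)$ expected time with $O(dn\log^5 d)$ work.

Our processors perform the four arithmetic operations and comparisons on real numbers at unit cost, and they cannot round a real number. They also compute with, and draw at random, integers of $O(\log n)$ bits. In a write conflict an arbitrary processor succeeds. We assume $d\ge2$. Logarithms are binary, constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $n\to\infty$ with $d$ fixed. The parallel algorithm requires $n$ to be very large in terms of $d$, and it contains tables that depend only on $d$. Our time bound holds in expectation, whereas that of [1] fails with probability exponentially small in a power of $n$.

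The term $d^2n$ arises from testing all the constraints at about $d$ points, each of which depends on the previous tests. We first distribute the constraints into buckets, so that a test has to open only a small fraction of them. Three tools make this cheap enough.

The first is an algorithm for multiplying one matrix by many vectors. The work of Lotti and Romani [18] gives $d^{1+o(1)}$ operations per vector, and we reduce this to $O(d\log^4 d)$. We embed the product in a group algebra, following Cohn, Kleinberg, Szegedy and Umans [7]. The use of zero patterns goes back to Coppersmith and Winograd [8], and letting the patterns overlap is in the spirit of Duan, Wu and Zhou [10].

The second tool finds a basis of almost maximum volume among known vectors with unknown weights, in an almost linear number of operations. It uses an approximate exchange property of the kind found in valuated matroids [9], and a rounding of directions reminiscent of Frank and Tardos [12]. As in Fredman [13], one expensive decision tree is built and then used many times.

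The third tool infers the signs of many linear forms from a sample of them. This idea is due to Kane, Lovett, Moran and Zhang [17]; see also [16]. Hopkins, Kane, Lovett and Mahajan [15] infer most signs with an almost linear number of adaptive linear queries, but such a query takes about $d$ operations to evaluate. We need an almost linear number of operations altogether. The resulting partition is made good for all tests at once by reweighting a test set, as in Welzl [21] and Matoušek [19].

Section 2 develops these tools. Section 3 gives the algorithm and its analysis.

## 2. Preliminaries

### 2.1 The form of the output

Let $N=\{1,\ldots,n\}$ and $D=d+1$. The problem is

$$(LP)\qquad \text{minimize } c\cdot x\quad\text{subject to}\quad a_i\cdot x\ge b_i\quad(i\in N).$$

We identify constraint $i$ with the vector $h_i=(a_i,-b_i)\in\mathbb R^D$. For $K\subseteq N$, the problem with only the constraints in $K$ is denoted by $LP_K$.

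We use the output convention of [1, Section 2]. If $LP_K$ is feasible, then the unique minimizer of $tc\cdot x+\frac12\|x\|^2$ under its constraints equals $u^K+tv^K$ for all large $t$. We call this ray the *solution* of $LP_K$. If $v^K=0$, then $u^K$ is optimal, and otherwise $LP_K$ is unbounded. The solution *violates* a constraint if the constraint fails on the ray for all large $t$. We need two results from [1, Propositions 2.1 and 3.1].

(A) The solution of a feasible $LP_K$ is also the solution of $LP_Z$ for some $Z\subseteq K$ with $|Z|\le d$.

(B) A problem with $k$ constraints can be solved, or found infeasible, deterministically in $O(\log^2 d)$ time by $O(d^3k^{D})$ processors.

The following observation is Clarkson's [6].

**Proposition 2.1.** *There is a set $Z\subseteq N$ with $|Z|\le D$ such that, whenever $LP_K$ is feasible and its solution violates no member of $Z$, that solution is the solution of $LP$.*

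*Proof:* If $LP$ is infeasible, let $Z$ be an infeasible subsystem given by Helly's theorem. Otherwise take $Z$ from (A), applied to $N$. For large $t$, the minimizer for $K$ is feasible for $Z$. Its value is at most the minimum for $N$, which is the minimum for $Z$. By uniqueness, the three minimizers coincide. ∎

We fix such a set $Z$ and call its members the *defining* constraints.

### 2.2 One matrix and many vectors

**Proposition 2.2.** *For every $m\ge2$ there are an integer $b\le 2^{O(\log^3 m)}$ and an arithmetic circuit of size $O(bm\log^4 m)$ and depth $O(\log^3 m)$ that multiplies an $m\times m$ matrix by $b$ vectors.*

*Proof:* Let $q\ge4$ be the least power of two for which $m_0=(q-1)^q$ is at least $m$. Then $q\log q=O(\log m)$ and $m_0\ge q^q/4$. Let $G$ be the additive group of the field with $q$ elements, and put $U=(G\setminus\{0\})^q$. We first treat a matrix $A$ of order $m_0$, with rows and columns indexed by $U$.

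Consider arrays over $G$ with $q$ rows and $q^2$ columns. Let $\Gamma$ be the additive group of pairs $(\alpha,\beta)$ of such arrays, and put

$$f(\alpha,\beta)=(\text{number of zeros of }\beta)-(\text{number of zeros of }\alpha).$$

A *transversal* is a set of positions, one in each row. Choose $r=\lceil q^q/12\rceil$ transversals $S_1,\ldots,S_r$ independently at random. For $u\in U$, let $u^{(j)}$ be the array that has the entries of $u$ on $S_j$, row by row, and zeros elsewhere.

Call a triple $(j,\alpha,\beta)$ *clean* if $\alpha$ and $\beta$ both vanish on $S_j$, and neither vanishes on all of $S_k$ for any $k\ne j$. A random array that vanishes on $S_j$ also vanishes on $S_k$ with probability $q^{-q+|S_j\cap S_k|}$. The expectation of this number is

$$q^{-q}\left(1+\frac{q-1}{q^2}\right)^q<3q^{-q}.$$

There are $r|\Gamma|q^{-2q}$ triples in which $\alpha$ and $\beta$ vanish on $S_j$. Since $2(r-1)\cdot3q^{-q}\le\frac12$, we can fix the transversals so that at least half of these triples are clean. Let $\varphi$ be the most frequent residue of $f(\alpha,\beta)$ modulo $4q+1$ among the clean triples. We call the clean triples with this residue *slots*. Their number $\sigma$ satisfies

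$$\sigma\ \ge\ \frac{|\Gamma|}{24(4q+1)q^q}\ \ge\ \frac{|\Gamma|}{96(4q+1)m_0}.\tag{1}$$

Each slot holds one input vector. We define two functions $Y$ and $F$ on $\Gamma$. If the slot $(j,\alpha,\beta)$ holds the vector $y$, put

$$Y(\alpha,\beta+v^{(j)})=y_v\qquad(v\in U).$$

These *input points* are distinct, because $\alpha$ determines $j$, and the second component then determines $\beta$ and $v$. Also put

$$F(u^{(k)},v^{(k)})=A_{uv}\qquad(u,v\in U,\ 1\le k\le r).$$

Both functions vanish elsewhere. We claim that for the slot and the vector above, their convolution satisfies

$$(F*Y)(\alpha+u^{(j)},\beta)=\sum_{v\in U}A_{uv}y_v\qquad(u\in U).\tag{2}$$

Suppose the point on the left is the sum of an input point and a point $(\bar u^{(k)},v^{(k)})$. Adding the latter changes $2q$ entries, so it changes $f$ by an integer in $[-2q,2q]$. Modulo $4q+1$, the value of $f$ is $\varphi-q$ at every input point and $\varphi+q$ at the sum. Hence the change is exactly $2q$. Thus, on all of $S_k$, the first component changes from zero to nonzero and the second changes from nonzero to zero. In particular $\beta$ vanishes on $S_k$, so $k=j$. It follows that $\bar u=u$ and that the input point is $(\alpha,\beta+v^{(j)})$. This proves (2).

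The group $\Gamma$ is a power of $\mathbb Z_2$. The convolution is therefore computed by three fast Walsh–Hadamard transforms and $|\Gamma|$ products, in size $O(|\Gamma|\log|\Gamma|)$ and depth $O(\log|\Gamma|)$. Here $\log|\Gamma|=2q^3\log q=O(\log^3m)$. By (1), the size per slot is $O(m_0q^4\log q)=O(m_0\log^4m)$.

Finally, let $A$ be block diagonal, with $\lfloor m_0/m\rfloor$ copies of the given matrix and zeros elsewhere. Each slot then holds that many of the given vectors. ∎

### 2.3 Bases of large volume

Let $y_1,\ldots,y_\rho$ be vectors that span a Euclidean space, and let each $y_k$ carry a *label* $\ell(k)\in\{1,\ldots,m\}$. Several vectors may share a label. Given positive weights $w_1,\ldots,w_m$, the *volume* of a basis $B$ is

$$|\det(y_k)_{k\in B}|\prod_{k\in B}w_{\ell(k)}.$$

The vectors are known in advance, and only the weights are input. Fix an integer $R\ge\max\{2,m,\rho\}$.

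A *program* is a finite tree. Each inner node multiplies, divides or compares two numbers taken from the inputs, earlier results and stored constants. The cost of a program is its depth. Any choice that depends only on the vectors and on the outcomes of earlier comparisons is built into the tree, and costs nothing.

We describe a program in terms of the logarithms $e_i=\log w_i$. Adding logarithms means multiplying the actual numbers, so no logarithm is ever computed. Multiplying a logarithm by an integer of size $R^{O(1)}$ costs $O(\log R)$ operations.

**Exchanges**

For $z\in\mathbb R^m$ put

$$\operatorname{val}_z(B)=\log|\det(y_k)_{k\in B}|+\sum_{k\in B}z_{\ell(k)}.$$

Let $B^*$ be the lexicographically first basis that maximizes $\operatorname{val}_e$. The *deficit* of $B$ is $\operatorname{val}_e(B^*)-\operatorname{val}_e(B)$. An *exchange* at $B$ replaces one vector by another and yields a basis $B'$. It *joins* the labels of these two vectors, and its *$z$-cost* is $\operatorname{val}_z(B)-\operatorname{val}_z(B')$. The word *cost* alone means $e$-cost.

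The exchanges at $B^*$ form a multigraph on the labels, with nonnegative costs. Choose a minimum spanning forest of it. Let $p^*\in\mathbb R^m$ be the vector that vanishes at the least label of each tree and gives every forest edge $p^*$-cost zero.

The basis $B^*$ is determined by the number of times each label occurs in it. Given $B^*$, there are at most $(R^2+1)^m$ forests. Hence $p^*$ belongs to a set $\mathcal V$, known in advance, with

$$|\mathcal V|\le(R+1)^m(R^2+1)^m\le R^{4m}.$$

**Proposition 2.3.**

(i) *For any bases $B,B'$, the vectors of $B\setminus B'$ can be matched with those of $B'\setminus B$ so that the pairs are exchanges at $B$, of total cost at most $\operatorname{val}_e(B)-\operatorname{val}_e(B')+R^2$.*

(ii) *If an exchange between two bases of deficit at most $\gamma$ joins $i$ and $j$, then $|(e_j-e_i)-(p^*_j-p^*_i)|\le R(\gamma+R^2)$.*

*Proof:* (i) Multiply every vector by its weight. Express the vectors of $B'\setminus B$ in the basis $B$, and let $C$ be the square matrix of their coefficients on $B\setminus B'$. Then $|\det C|$ is the volume of $B'$ divided by that of $B$. By Cramer's rule, each nonzero entry corresponds to an exchange and has absolute value $2^{-\text{cost}}$. Some term in the expansion of the determinant has absolute value at least $|\det C|/R!$, and $\log R!\le R^2$.

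(ii) Consider the graph of exchanges at $B^*$ of cost at most $\gamma+R^2$. Costs at $B^*$ are nonnegative. By (i), therefore, a basis of deficit at most $\gamma$ has as many vectors as $B^*$ with labels in each component of this graph. Applying this to both bases shows that $i$ and $j$ lie in one component. Hence the minimum spanning forest connects them by edges of cost at most $\gamma+R^2$. Along such an edge, the coordinate of $e-p^*$ changes by plus or minus the cost. ∎

**The state of the program**

The program maintains a partition of the labels into *blocks*, with a quota for each block. A basis is *admissible* if the number of its vectors with labels in each block equals the quota. Initially there is one block, and every basis is admissible.

A *link* is a pair $i<j$ of labels that are consecutive in their block. Its *value* is $e_j-e_i$. Each link has a nonempty set of known numbers, called *marks*, and the position of the value among them is known. The initial links have the single mark $0$. The mark nearest to the value is the *anchor*, and its distance from the value is the *deviation*. The *window* is the maximal open interval that contains the value and no mark. It is empty if the value is a mark. When a mark is added, $O(1)$ operations update the window and the anchor.

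The deviations are kept in sorted order. For each two neighbors in this order, the ratio of the smaller to the larger is known to within $R^{-11}/2$, by binary long division; we read $0/0$ as $0$. Inserting, deleting or changing a deviation thus costs $O(\log R)$ operations. Products of these approximate ratios give the ratio of every deviation to the largest one to within $R^{-10}/2$, at no further cost.

Finally, each $p\in\mathcal V$ has a *score*, initially $1$.

**A phase**

Let $\Delta$ be the largest deviation, attained at the link $(i_0,j_0)$. Put $\Delta=0$ if there are no links. Phases are performed as long as $\Delta>R^8$.

Define known vectors $a,u\in\mathbb R^m$ that vanish at the least label of each block. For a link $(i,j)$, let $a_j-a_i$ be the anchor. Let $u_j-u_i\in[-1,1]$ be a multiple of $R^{-10}$ within $R^{-10}$ of $(\text{value}-\text{anchor})/\Delta$. Put $z=a+\Delta u$ and $\delta=R^{-7}$. Up to a constant on each block, $z$ differs from $e$ by at most $R^{-9}\Delta$ in every coordinate. Therefore

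$$\big|\big(\operatorname{val}_e(B)-\operatorname{val}_e(B')\big)-\big(\operatorname{val}_z(B)-\operatorname{val}_z(B')\big)\big|\le\delta\Delta\qquad(B,B'\text{ admissible}).\tag{3}$$

The maximum of $\operatorname{val}_{a+\lambda u}$ over the admissible bases is a known convex piecewise linear function of $\lambda$. Its slopes are multiples of $R^{-10}$ in $[-R^2,R^2]$, so it has $R^{O(1)}$ pieces. A binary search for $\Delta$ among the breakpoints finds an admissible basis $B$ that maximizes $\operatorname{val}_z$.

An exchange at $B$ is *cheap* if it joins labels of the same block and has $z$-cost at most $R^{-3}\Delta$. For each exchange this is a known linear inequality in $\Delta$, so a second binary search identifies all the cheap exchanges. After denominators are cleared, each comparison in the two searches costs $O(\log R)$ operations. The phase ends in one of two ways.

*Split.* Suppose that $i_0$ and $j_0$ are not connected by cheap exchanges. Divide their block into the component of $i_0$ and the rest, with the quotas that $B$ satisfies. Each new link receives one mark, the sum of the anchors of the old links between its ends.

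*Search.* Otherwise, say that $p\in\mathcal V$ *fits* if $p_{j_0}-p_{i_0}$ lies in the window of $(i_0,j_0)$. Set the score of every $p$ that does not fit to zero. Add to this link, as a new mark, a median of the numbers $p_{j_0}-p_{i_0}$ weighted by the scores. Then halve the score of every $p$ that no longer fits.

**Proposition 2.4.** *The basis $B^*$ is always admissible, and $p^*$ fits at the beginning of every search.*

*Proof:* A search does not increase any deviation. After a split, the sum of the deviations in either part is at most the sum in the old block. Thus, if $\Delta$ and $\Delta'$ are the largest deviations in a phase and in a later one, then $\Delta'\le R\Delta$.

For the analysis, put $\tau=\infty$ initially, and at each split replace $\tau$ by

$$\tau'=\min\{\tau,R^{-3}\Delta\}-2R\delta\Delta.$$

There are fewer than $R$ splits. Hence a finite $\tau$ is at least $(R^{-3}-2R^3\delta)\Delta\ge0$, where $\Delta$ belongs to the last split at which the second term attained the minimum. We show by induction that every basis of deficit at most $\tau$ is admissible. This gives the first assertion.

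Consider a split. By induction $B^*$ is admissible, so by (3) the basis $B$ has deficit at most $\delta\Delta$. Every exchange at $B$ therefore costs at least $-\delta\Delta$. Let $B'$ have deficit at most $\tau'$, and take the matching of Proposition 2.3(i). Since $R^2\le R\delta\Delta$, each of its exchanges costs at most

$$\tau'+R^2+(R-1)\delta\Delta\le\tau'+(2R-1)\delta\Delta.$$

The basis that such an exchange yields has deficit at most $\tau'+2R\delta\Delta\le\tau$, so it is admissible. Thus the exchange stays within a block. By (3), its $z$-cost is at most $\tau'+2R\delta\Delta\le R^{-3}\Delta$, so it is cheap. Consequently $B'$ and $B$ have equally many vectors in each component of the graph of cheap exchanges, and $B'$ meets the new quotas.

Now consider a search. By (3), both bases of a cheap exchange have deficit at most $(R^{-3}+\delta)\Delta$. Apply Proposition 2.3(ii) along a path of cheap exchanges from $i_0$ to $j_0$. The distance from $p^*_{j_0}-p^*_{i_0}$ to the value of the link is then at most

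$$R^2\big((R^{-3}+\delta)\Delta+R^2\big)<\Delta.$$

The nearest mark is at distance $\Delta$, so $p^*$ fits. ∎

**Proposition 2.5.** *There is a program of depth $O(m\log^3R)$ that finds, for all positive weights, a basis whose volume is at least $(1+1/R)^{-1}$ times the maximum. Its constants are products of $R^{O(1)}$ factors, each of which is $2$, the absolute determinant of a basis, or the inverse of one of these. The program is determined by the set of bases and the order relations among such products, and it can be constructed in $2^{R^{O(1)}}$ time.*

*Proof:* A split creates at most twice as many links as there are labels in its smaller part. Hence $O(m\log R)$ links are ever created.

A search multiplies the total score by at most $3/4$. By Proposition 2.4, the score of $p^*$ is never set to zero. It is halved at most once per link, since afterwards $p^*$ does not fit that link and no further search can involve it. The initial total score is at most $R^{4m}$, so there are $O(m\log R)$ searches. Apart from the creation and deletion of links, a phase costs $O(\log^2R)$ operations. This gives the bound on the depth. Branches that no input follows are cut off at that depth.

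Once $\Delta\le R^8$, compute each deviation to within $R^{-5}$, with $O(\log R)$ operations per link. The difference in $\operatorname{val}_e$ between any two admissible bases is then known to within $2R^{-3}\le1/R$. Since $B^*$ is admissible, the admissible basis that appears best has deficit at most $1/R$. Output this basis, and note that $2^{1/R}\le1+1/R$.

A mark of a link $(i,j)$ is a sum of at most $j-i$ coordinate differences of members of $\mathcal V$. All the integer multipliers used have size $R^{O(1)}$. This gives the form of the constants. The tree can be constructed by enumerating the bases and the members of $\mathcal V$ at each node. ∎

### 2.4 Probes

Let $X\subset\mathbb R^D$ be finite and nonempty, and put $m=64D$. A *probe* consists of vectors $x_1,\ldots,x_m\in X$ and a program of depth $O(D\log^3D)$. To apply it to $h\in\mathbb R^D$, we run the program on the numbers $w_i=h\cdot x_i$. Each leaf *decides* some of the vectors $x\in X$. This means that it records a sign in $\{-,0,+\}$ which is the sign of $h\cdot x$ for every $h$ that reaches the leaf.

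**Proposition 2.6.** *For every distribution $\mu$ on $X$ and every finitely supported distribution $\nu$ on $\mathbb R^D$, there is a probe such that, for independent $x\sim\mu$ and $h\sim\nu$, the leaf reached by $h$ decides $x$ with probability at least $1/2$.*

*Proof:* Draw $x_1,\ldots,x_m$ independently from $\mu$. We construct a program from this sample and from $\mu$. We then show, for each fixed $h$, that the failure probability over the sample and $x$ is at most $1/2$. Averaging over $h$ proves the proposition.

The program first finds the signs of the $w_i$. Let $W$ be the span of those $x_i$ with $w_i=0$. Apply Proposition 2.5 to the remaining $x_i$, taken modulo $W$, with distinct labels and weights $1/|w_i|$. This gives a basis $B$ of at least half the maximum volume; if no vectors remain, $B$ is empty. Let $I$ consist of $B$ and the indices of a basis of $W$ chosen from the sample. Call $x$ *tame* if

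$$x=\sum_{i\in I}c_ix_i\qquad\text{with}\qquad|c_iw_i|\le2|h\cdot x|\quad(i\in I).$$

By Cramer's rule, all the sampled vectors are tame.

For fixed $h$, the set of tame vectors is determined by at most $D$ members of the sample. There are at most $175^D$ ways to choose their positions. If such a choice leaves a set of measure greater than $1/8$ untamed, then the other members of the sample avoid this set with probability at most $(7/8)^{63D}$. Since $175\,(7/8)^{63}<1/8$, the vector $x\sim\mu$ is tame with probability at least $3/4$.

For $x$ in the span of the sample we have $h\cdot x=\sum_{j\in B}c_jw_j$, and the signs of the terms are known. It remains to estimate their ratios. Put $\kappa=10D$ and $Q=80D^3$. For $j,l\in B$ and $1\le g\le2\kappa$, consider the *threshold*

$$\theta_{jlg}(x)=\frac{g\,|c_l|}{\kappa\,|c_j|},$$

defined when $c_jc_l\ne0$. Comparing $|w_j/w_l|$ with this threshold amounts to comparing $|c_jw_j|/|c_lw_l|$ with $g/\kappa$. For each of the at most $20D^3$ triples $(j,l,g)$, choose at most $Q$ quantiles of $\theta_{jlg}$ under $\mu$. They are chosen among its values, so that an open interval free of quantiles contains $\theta_{jlg}(x)$ with probability at most $1/Q$.

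For every quantile $\gamma$ of every triple, form a one-dimensional space with two vectors: $1$, labeled $j$, and $\gamma$, labeled $l$. Apply Proposition 2.5 to the direct sum of these spaces, with weights $|w_j|$ for $j\in B$ and with $R=3200D^6$. The basis found contains one vector of each pair. Accordingly, it certifies one of the inequalities

$$|w_j/w_l|\ge\gamma/(1+1/R)\quad(\gamma\text{ is }low),\qquad\quad|w_j/w_l|\le\gamma(1+1/R)\quad(\gamma\text{ is }high).$$

A threshold is *covered* if it is at most a low quantile, or at least a high quantile, of its triple. It then satisfies the same inequality as that quantile. The uncovered thresholds of a triple lie in one open interval free of quantiles. Hence all the thresholds of $x$ are covered with probability at least $3/4$.

For each $l\in B$ with $c_l\ne0$, the covered thresholds give an interval containing each ratio $c_jw_j/|c_lw_l|$. The sum of these intervals contains $h\cdot x/|c_lw_l|$. If the sum excludes zero for some $l$, the leaf records the corresponding sign. If $x\in W$, it records $0$. These records are always correct.

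Suppose that $x\notin W$ is tame and that all its thresholds are covered. Choose $l$ to maximize $|c_lw_l|$, and let $\xi=|c_jw_j|/|c_lw_l|\le1$. A grid point $g/\kappa$ above $(1+1/R)\xi$ must yield an upper bound on $\xi$, and one below $\xi/(1+1/R)$ must yield a lower bound. We also have the lower bound $0$. Since $R\ge2\kappa$, both ends of the interval for $\xi$ are within $4/\kappa$ of $\xi$. Thus the sum of the intervals lies within $4D/\kappa=0.4$ of a number of absolute value at least $1/2$, and the leaf decides $x$. ∎

From now on we use only probes of the form just constructed. Such a probe is specified by its sample and by the members of $X$ that give its quantiles, so there are finitely many of them.

## 3. The algorithm

The algorithm uses $p=\lceil n\log^3d/d\rceil$ processors, and it repeats independent *attempts* until one succeeds. An attempt builds a tree of probes from a small sample, and sends the constraints through it into buckets. It then runs the reweighting iteration of [6; 1], looking for violated constraints in a few buckets only. Some constraints may be lost on the way, so the result is checked against the whole input. Put $\epsilon=D^{-3}$.

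### 3.1 The test vectors

Draw a sample $S$ of $s=100D^5$ constraints, independently and uniformly. For every $D-1$ linearly independent vectors among the sampled $h_i$ and the unit vectors, form their cross product (the vector of signed maximal minors) and its negative. Let $X$ consist of those resulting vectors $x$ for which $h_i\cdot x\ge0$ for all $i\in S$. We call them the *test vectors*.

**Proposition 3.1.**

(i) *If $K\supseteq S$ and $LP_K$ is feasible, then there is a linearly independent set $Y\subseteq X$ whose cone contains $(u^K+tv^K,1)$ for all large $t$. Every constraint violated by the solution of $LP_K$ has $h_i\cdot x<0$ for some $x\in Y$.*

(ii) *With probability at least $0.95$, every $x\in X$ has $h_i\cdot x<0$ for at most $\epsilon n$ constraints.*

*Proof:* The intersection of the cone $\{x:h_i\cdot x\ge0\ (i\in S)\}$ with an orthant is pointed, and its extreme rays are spanned by test vectors. By Carathéodory's theorem, a suitable $Y$ exists for each large $t$. One of these sets serves for arbitrarily large $t$, and by convexity it serves for all large $t$. The second assertion of (i) follows.

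For (ii), there are at most $2(s+D)^D$ ways to specify a candidate vector by a sign, unit vectors and positions in the sample. A candidate that is negative on more than $\epsilon n$ constraints survives the rest of the sample with probability at most $(1-\epsilon)^{s-D}$. The product of these two numbers is less than $0.05$. ∎

If $X$ is empty, then by (i) the problem is infeasible, and we stop.

### 3.2 The sieve

A *sieve* is a tree of depth $L=\lceil\log_{4/3}(1/\epsilon)\rceil=O(\log d)$. Every inner node holds a list of $J=\lceil7\log(2|X|)\rceil$ probes, and it has one child for each leaf of each probe. A vector that arrives at the node chooses one of the probes at random, applies it, and moves to the corresponding child. The leaves of the sieve are the *buckets*. A bucket decides $x$ if some probe leaf on the path to it does.

**Proposition 3.2.** *For every nonempty finite multiset $T\subset\mathbb R^D$ there is a sieve such that, for every $x\in X$, a random member of $T$ reaches a bucket that decides $x$ with probability at least $1-\epsilon$.*

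*Proof:* We build the sieve from the root down. At a given node, let $\nu$ be the distribution of a random member of $T$, conditioned on arriving there. If no member can arrive, let $\nu$ be concentrated at $0$.

Give every $x\in X$ weight $1$, and repeat the following $J$ times. Take a probe from Proposition 2.6, with $\mu$ proportional to the weights. Let $\phi(x)$ be the $\nu$-probability that this probe fails to decide $x$, and multiply the weight of $x$ by $1+\phi(x)\ge2^{\phi(x)}$.

At the end, the total weight is at most $|X|(3/2)^J$. Hence, for every $x$, the average of $\phi(x)$ over the list is at most $\log(3/2)+1/7<3/4$. Each level thus multiplies the probability that $x$ is still undecided by at most $3/4$. ∎

A *station* is either a bucket or an inner node together with one of its probes. The *route* of a vector visits $L+1$ stations. Let $V=2^{d^{O(1)}}$ be an upper bound on the number of stations.

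The algorithm draws a second sample $T$ of constraints and builds the sieve for it. Let $\pi(v)$ be the probability that the route of a random member of $T$ visits the station $v$. Let $\pi'(v)$ be the same probability for a random constraint.

**Proposition 3.3.** *For a suitable sample size $|T|=2^{d^{O(1)}}$, with probability at least $0.95$ every station satisfies $|\pi(v)-\pi'(v)|\le\epsilon/V$.*

*Proof:* The vectors that can visit $v$ form a set specified by at most $L$ probes and a leaf of each. Up to a common factor that is at most $1$, the numbers $\pi(v)$ and $\pi'(v)$ are the fractions of $T$ and of the input in this set. Given $X$, the logarithm of the number of all possible such sets is $2^{d^{O(1)}}$. Apply Proposition 4.1 to each of them. ∎

**Building the sieve**

Sequentially, the sieve can be built in $2^{d^{O(1)}}$ time. Indeed, the probe required at each step is found by trying all $|X|^{64D}$ samples, constructing their programs, and running them on $T$.

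In parallel we proceed as follows. Compute all the candidate test vectors, all minors of the matrix that they form, and their inner products with the members of $S$ and $T$. Take the absolute values of those minors and inner products that are nonzero, the positive integers up to $d^{O(1)}$, and the inverses of all these numbers. Compute all products of at most $d^{O(1)}$ such factors. Using parallel determinant evaluation [3], this takes $O(\log^2d)$ time on a number of processors that depends only on $d$.

By Propositions 2.5 and 2.6, every decision in the construction is determined by the signs of the minors and inner products, and by the order relations among the products. Every constant in a probe is one of the products, up to sign, or is zero. The outcomes of all these comparisons form a string whose length depends only on $d$.

We keep a table with an entry for each possible string. The entry describes the sieve, with pointers to its constants, and it contains the page lists described below. With one processor for each symbol of each string, the matching entry is found in $O(1)$ time. For large $n$ we have enough processors.

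### 3.3 The shared memory

Let $b$ be the batch size of Proposition 2.2 for $m=64D$. The length of a *page* is the least multiple of $b$ that is at least $\epsilon n/V$. Each station $v$ receives an array of $\lceil4\pi(v)V/\epsilon\rceil+4$ pages. For large $n$, the length of this array lies between

$$4\big(\pi(v)+\epsilon/V\big)n\qquad\text{and}\qquad\big(8\pi(v)+10\epsilon/V\big)n.\tag{4}$$

The arrays of one level have $O(n)$ cells in all. The number of pages depends only on $d$. Thus the page lists can be stored in the table, and they allow processors to be assigned to cells in constant time.

A bucket is *suspect* for $x\in X$ unless it decides $x$ with the sign $0$ or $+$.

**Proposition 3.4.** *If the events of Propositions 3.1(ii) and 3.3 occur, then for every $x\in X$ the arrays of the suspect buckets have at most $34\epsilon n$ cells in all.*

*Proof:* The sum of $\pi(v)$ over the buckets that do not decide $x$ is at most $\epsilon$. Over the buckets that record a negative sign, the sum of $\pi'(v)$ is at most $\epsilon$, so that of $\pi(v)$ is at most $2\epsilon$. Now use (4). ∎

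**Filling the buckets**

The constraints follow independent routes, one level at a time. On arriving at a station, a constraint makes up to $\lceil\log(20D(L+1))\rceil$ trials. In each trial it picks a random cell of the array and tries to claim it, provided the cell is free. A constraint that fails in all its trials is *dropped*.

All the vectors in the array of an inner station need the same $64D$ inner products. We compute them by Proposition 2.2, padding with zeros and treating empty cells as zero vectors. The program of the probe is then run on each vector separately.

A level requires $O(dn\log^4d)$ operations and has depth $O(d\log^3d)$. Hence all the levels take $O(dn\log^5d)$ operations, and $O(d^2\log^2d)$ time on our $p$ processors.

**Proposition 3.5.** *Given the event of Proposition 3.3, with probability at least $0.95-o(1)$ no defining constraint is dropped.*

*Proof:* Think of the routes as drawn in advance. By Proposition 4.1, with probability $1-o(1)$ each station $v$ lies on at most $(\pi(v)+2\epsilon/V)n$ routes. By (4), this is at most half the length of its array. Each trial then succeeds with probability at least $1/2$, whatever the other constraints do. The defining constraints have to be placed at most $D(L+1)$ times, and each placement fails with probability at most $1/(20D(L+1))$. ∎

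### 3.4 The iteration

As in [1], we keep a *Sequence* of $2n$ cells from which constraints are sampled, and a smaller *Table* through which violated constraints are copied. Initially, cell $i$ of the Sequence holds constraint $i$, unless that constraint was dropped. The other cells are blank. The Table has $\lceil n^{1-1/(4D)}\rceil$ cells. An iteration consists of four steps.

(i) Sample $\lceil n^{1/(2D)}\rceil$ cells of the Sequence. Let $K$ consist of their contents and of $S$, and solve $LP_K$ by (B). If it is infeasible, report that $LP$ is infeasible and stop.

(ii) Find a set $Y$ as in Proposition 3.1(i), by solving a linear system for every linearly independent subset of $X$.

(iii) Test the constraints in the buckets that are suspect for some member of $Y$, and all the copies added to the Sequence so far. By Proposition 3.1(i), this finds every cell of the Sequence that holds a violated constraint. If there is none, leave the loop.

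(iv) Clear the Table, and write the contents of each violated cell into a random cell of it. Append $\lceil n^{1/(5D)}\rceil$ copies of the Table to the used part of the Sequence.

On leaving the loop, we test the current solution against all $n$ constraints, and we output it if none is violated. The attempt is abandoned if this test fails, if the bound of Proposition 3.4 is exceeded, or if $6D^2$ iterations have been completed.

An attempt appends $o(n)$ cells to the Sequence. Step (i) needs $o(n)$ processors, and step (ii) needs a number that depends only on $d$. Both take $O(\log^2d)$ time. Step (iii) tests $O(D\epsilon n)=O(n/d^2)$ constraints, which takes $O(n/d)$ operations and $O(\log d)$ time. Step (iv) takes $O(1)$ time, and the final test takes $O(d^2)$ time. Altogether, an attempt takes $O(d^2\log^2d)$ time.

### 3.5 Probabilistic analysis

**Proposition 3.6.** *For all sufficiently large $n$, an attempt succeeds with probability at least $1/2$.*

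*Proof:* With probability at least $0.85-o(1)$, the events of Propositions 3.1(ii), 3.3 and 3.5 all occur. Assume that they do, and consider an iteration, conditioned on any past history.

By (A), the feasible subproblems have at most $(n+1)^d$ different solutions. Fix one that violates more than $n^{1-1/(3D)}$ cells of the Sequence. It can arise in step (i) only if none of these cells is sampled, which has probability at most $\exp(-n^{1/(6D)}/2)$. Thus, with probability $1-o(1)$, at most $n^{1-1/(3D)}$ cells are violated. In that case each of them collides with another in the Table with probability at most $n^{-1/(12D)}$.

If some defining constraint is violated, fix one such constraint. By Markov's inequality, with probability $1-o(1)$ at least half of its occurrences enter the Table. The number of its occurrences in the Sequence is then multiplied by at least $n^{1/(5D)}/2\ge n^{1/(6D)}$. Since $d$ is fixed, with probability $1-o(1)$ these statements hold in all the iterations.

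A defining constraint starts with one occurrence and always has fewer than $n$. Hence its number of occurrences is multiplied in this way fewer than $6D$ times. Within $6D^2$ iterations, therefore, either $LP_K$ is infeasible or its solution violates no defining constraint. The loop is not left earlier, because no defining constraint was dropped. In the first case $LP$ is infeasible. In the second, Proposition 2.1 shows that we have the solution of $LP$, and it passes all the tests. ∎

An output is always correct: a subproblem is infeasible only if $LP$ is, and a solution is output only after the final test. We have established the following theorem.

**Theorem 3.7.** *There is an absolute constant $C$ with the following property. For every fixed $d\ge2$ and all sufficiently large $n$, the linear programming problem with $d$ variables and $n$ constraints can be solved on a probabilistic CRCW PRAM with unit-cost real arithmetic and $\lceil n\log^3d/d\rceil$ processors, so that the answer is always correct and, for every integer $j\ge1$, the time exceeds $jCd^2\log^2d$ with probability at most $2^{-j}$. In particular, the expected time is $O(d^2\log^2d)$ and the expected work is $O(dn\log^5d)$.*

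**The sequential algorithm**

On one processor we build the sieve directly and need no table of sieves. Every other requirement that $n$ be large is met when $n\ge2^{d^{c}}$, for a suitable absolute constant $c$. For smaller $n$, the method (B) takes $2^{d^{O(1)}}$ operations. This gives a bound that is valid for all $n$.

**Theorem 3.8.** *For all $d\ge2$ and all $n$, the linear programming problem can be solved by a sequential probabilistic algorithm with unit-cost real arithmetic, which is always correct and takes $O(dn\log^5d)+2^{d^{O(1)}}$ expected time.*

**Remarks**

An algorithm that is always correct needs $\Omega(dn)$ work. Indeed, if no coordinate of the optimal point is zero, then any unread entry of a vector $a_i$ could be changed so as to cut that point off. Thus the cost per constraint, as $n$ tends to infinity, is now known to within a factor of $O(\log^5d)$.

Proposition 2.2 also bounds the exponent $\omega(1,1,k)$ of multiplying an $m\times m$ matrix by an $m\times m^k$ matrix. Its circuit is a bilinear algorithm that multiplies a matrix of order $m_0$ by $\sigma$ vectors with $|\Gamma|$ products. For $k=\log\sigma/\log m_0=\Theta(q^2)$, inequality (1) gives

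$$\omega(1,1,k)\le\frac{\log|\Gamma|}{\log m_0}\le k+1+O(1/q).$$

Since $\omega(1,1,k)-k$ is nonincreasing, it follows that $\omega(1,1,k)\le k+1+O(k^{-1/2})$ for all $k\ge1$. That $\omega(1,1,k)-k$ tends to $1$ was proved in [18].

If our algorithm is interleaved with a simulation of the algorithm of [1] on the same processors, it keeps its expected time and also stops within $O(d^4)$ time almost surely, in the sense of [1]. We do not know whether constant time and $dn\log^{O(1)}d$ work can be guaranteed together almost surely.

## 4. Appendix

We have used the following inequality of Hoeffding [14].

**Proposition 4.1.** *If $M$ is the average of $k$ independent random variables with values in $[0,1]$, then for every $a>0$,*

$$\operatorname{prob}\{|M-\mathrm E M|>a\}\le2\exp(-2a^2k).$$
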